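# A Short Convergence Proof for Large-Penalty ADMM Decoding With Quadratic Negative Proximal Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chen, Wang, Zhu, and Wen decode low-density parity-check (LDPC) codes by applying the alternating direction method of multipliers (ADMM) to a linear program with a negative proximal term of weight $\rho$. Their main theorem states that, for a quadratic term and a sufficiently large ADMM penalty $\mu$, the iterates converge from any initial point to a stationary point. We give a short proof whose only outside tools are Hoffman's bound and the multiplier rule for linear constraints. It yields an R-linear rate whenever $\mu\ge C\rho$, where $C$ depends only on the parity-check matrix. Two examples fix the meaning of the theorem: the explicit bound on $\mu$ printed with it is not sufficient by itself, and the optimality condition for the limiting multiplier must include the box constraint. We also give a brief proof that, on a symmetric channel and with fair tie-breaking, the failure probability of the restartable decoder is the same for all codewords.**

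***Index Terms*— LDPC, ADMM, negative proximal regularization, Douglas–Rachford splitting, linear convergence.**

## I. Introduction

Linear programming (LP) decoding [2] relaxes each parity check of an LDPC code to a polytope, and ADMM solves the resulting problem efficiently [3]. In [4], a concave term was added to the objective to discourage fractional solutions. In [1], Chen, Wang, Zhu, and Wen made the center of this term movable, which gives a restartable decoder. Their main result [1, Theorem 2] asserts that, in the quadratic case, ADMM converges globally for sufficiently large $\mu\ge(4\rho+2)/\tau$, where $\tau$ is the smallest variable degree.

The proof in [1] bounds dual steps by primal steps, and then invokes the general theorem of [5] and the Kurdyka–Łojasiewicz (KŁ) property. That bound needs the dual steps to lie in the range of the stacked selection matrix $P$, and [5] makes a corresponding range assumption. Equation (31) of [1] deduces this from the surjectivity of each block of $P$. However, $P$ itself is not surjective once some variable belongs to two checks. A different argument is therefore needed.

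Several works avoid the range assumption. In [6], stationarity was proved for a related decoder under the hypothesis that its iterates converge. In [7], Hoffman's bound was used to analyze an ADMM modified by a smoothing step. Reference [8] proves local convergence under a second-order condition.

The closest work is that of Lin, Yang, Chen, and Ma [9], which treats fixed-penalty ADMM for a broad class of nonconvex problems. Two ideas used below appear there: adding a squared residual to the Lyapunov function, and comparing both blocks with a nearby common feasible point. Their theorem requires the function composed with the linear map to be finite and Lipschitz, so as stated it excludes the indicator of the parity polytopes. Its proof uses uniform multiplier bounds, weighted summation by parts and, for convergence of the whole sequence, the KŁ property.

Our proof needs none of these three steps. There are only finitely many faces, so the common feasible point can be found with constants that do not involve the multipliers. This gives descent in a single step. The same finiteness reduces convergence of the whole sequence to completing a square.

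The contributions are the following.

- We prove R-linear convergence for the quadratic term whenever $\mu\ge C\rho$. The constant $C$ depends on the parity-check matrix, but not on the channel output, the proximal center or the initial point. This establishes [1, Theorem 2] for all sufficiently large $\mu$, with the box constraint included in the optimality condition. An explicit shift of the multiplier gives the condition exactly as printed in [1].
- We show that neither qualification can be removed. In particular, the assertion for *every* $\mu\ge(4\rho+2)/\tau$ is false.
- We derive the codeword-independence theorem [1, Theorem 3], with fair tie-breaking, from one invariance of the augmented Lagrangian.

Section II recalls the decoder, and Section III rewrites ADMM in one variable. The two theorems are proved in Section IV. Section V contains the counterexamples, and Section VI concludes.

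## II. Preliminaries

### A. Decoding Model

Let $H$ be an $m\times n$ parity-check matrix with $W$ ones and column weights $w_j$, and suppose as in [1] that $\tau=\min_jw_j\ge1$. The matrix $P_i$ selects the $d_i$ variables of check $i$. The stacked matrix $P=[P_1;\dots;P_m]$ satisfies $P^TP=\operatorname{Diag}(w)$. Let $\mathcal{PP}_d$ be the convex hull of the even-weight vectors in $\{0,1\}^d$, and put
$$Z=\mathcal{PP}_{d_1}\times\dots\times\mathcal{PP}_{d_m}\subseteq[0,1]^W.$$

Given log-likelihood ratios $\gamma\in\mathbb R^n$, a center $\hat x$ and a weight $\rho>0$, the model is
$$\min\ r(x):=\gamma^Tx-\rho f(x-\hat x)\quad\text{s.t.}\quad Px=z,\ \ z\in Z. \tag{1}$$
Here $f(x)=\sum_jf_j(x_j)$, where each $f_j$ is even and continuous. The *quadratic case* is $f(x)=\|x\|^2$.

### B. Restartable ADMM Decoding

For $\mu>0$, define
$$L(x,z,\lambda)=r(x)+\langle\lambda,Px-z\rangle+\tfrac\mu2\|Px-z\|^2. \tag{2}$$
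Starting from $(x^0,\lambda^0)$, ADMM [1, Algorithm 1] computes
$$z^{k+1}=\arg\min_{z\in Z}L(x^k,z,\lambda^k)=\Pi_Z(Px^k+\lambda^k/\mu), \tag{3a}$$
$$x^{k+1}=\arg\min_{x\in X}L(x,z^{k+1},\lambda^k), \tag{3b}$$
$$\lambda^{k+1}=\lambda^k+\mu(Px^{k+1}-z^{k+1}), \tag{3c}$$
where $X=[0,1]^n$. The convergence analysis in [1] treats (3b) as unconstrained, so our convergence theorem also allows $X=\mathbb R^n$.

Write $\zeta=(\frac12,\dots,\frac12)$. The restartable decoder [1, Algorithm 2] performs several runs of (3). The first starts from $(\zeta,0)$, and later runs either do the same or continue from the last iterate. A run ends when two consecutive iterates $x^k$ have the same rounding. The weight $\rho$ follows a fixed schedule, and $\hat x$ is a prescribed convex combination of $\zeta$ and the outputs of earlier runs. The decoder returns its rounded output once this is a codeword or an iteration limit is reached.

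### C. Polyhedral Facts

Put $Y=PX$. Then $Y$ and $Z$ are polyhedra containing $0$, and $Z$ has diameter at most $\sqrt W$. The normal cone $N_Y(y)$ consists of the vectors $b$ with $\langle b,v-y\rangle\le0$ for all $v\in Y$. We use two classical results.

- *Hoffman's bound* [10]. For a consistent system $Gv\le h$, there is a constant $c$ such that every $v$ is within distance $c\|(Gv-h)_+\|$ of a solution.
- *The multiplier rule* [11, Corollary 23.8.1]. For polyhedra, $N_{Y\cap Z}=N_Y+N_Z$ at every point of $Y\cap Z$. Hence the negative gradient of a smooth function, at a minimizer over $Y\cap Z$, lies in $N_Y+N_Z$.

*Lemma 1:* There are $\delta\in(0,1]$ and $\theta\ge1$, depending only on $H$, with the following property. If $y\in Y$, $z\in Z$ and $\|y-z\|\le\delta$, then the smallest face $A$ of $Y$ containing $y$ and the smallest face $B$ of $Z$ containing $z$ have a common point $p$ with $\|y-p\|\le\theta\|y-z\|$.

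*Proof:* There are finitely many pairs $(A,B)$. Disjoint faces are at positive distance because $B$ is compact, and we take $\delta$ below all these distances. If $A$ and $B$ meet, apply Hoffman's bound to their combined inequalities. The point $y$ satisfies those of $A$, and violates those of $B$ by at most a constant times $\|y-z\|$. ∎

## III. ADMM in One Variable

Consider the quadratic case. Fix
$$K=(2\theta+3)^2,\qquad \eta=\Big(\frac{\delta^2}{28KW}\Big)^2,\qquad C=\frac2{\tau\eta}, \tag{4}$$
and assume $\mu\ge C\rho$. Note that $\eta\le1/(36K)$.

The quadratic function $\varphi(y)=r\big((P^TP)^{-1}P^Ty\big)/\mu$ satisfies $\varphi(Px)=r(x)/\mu$. Its Hessian has norm $2\rho/(\mu\tau)\le\eta$. Thus $\nabla\varphi$ is $\eta$-Lipschitz and
$$|\varphi(v)-\varphi(y)-\langle\nabla\varphi(y),v-y\rangle|\le\tfrac\eta2\|v-y\|^2. \tag{5}$$

To each *state* $s\in\mathbb R^W$ we attach
$$y=\arg\min_{v\in Y}\big\{\varphi(v)+\tfrac12\|v-s\|^2\big\},\qquad z=\Pi_Z(2y-s),\qquad e=y-z,$$
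and $g=\nabla\varphi(y)$. Both subproblems are strongly convex, so $y$ and $z$ are characterized by
$$b:=s-y-g\in N_Y(y),\qquad a:=y+e-s\in N_Z(z). \tag{6}$$
Adding these definitions gives
$$e=g+a+b. \tag{7}$$
The residual $e$ therefore measures both infeasibility and nonstationarity.

For $k\ge1$, put $s^k=z^k-\lambda^{k-1}/\mu$, with attached vectors $y^k$ and $e^k$. Completing the square in (3b) gives $y^k=Px^k$, and (3c) gives $\lambda^k/\mu=y^k-s^k$. By (3a), the point $z$ attached to $s^k$ is $z^{k+1}$. Hence
$$s^{k+1}=s^k-e^k,\qquad Px^k=y^k,\qquad z^{k+1}=y^k-e^k,\qquad \lambda^k=\mu(y^k-s^k). \tag{8}$$
This is the well-known Douglas–Rachford form of ADMM [12].

Whenever $\|e\|\le\delta$, we also attach to $s$ the faces $A,B$ and the point $p$ of Lemma 1. A point lies in the relative interior of its smallest face, so $\langle b,\cdot\rangle$ is constant on $A$ and $\langle a,\cdot\rangle$ is constant on $B$. Together with (7) and $\eta\theta\le1$, this gives
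$$\langle b,y-p\rangle=\langle a,z-p\rangle=0,\qquad \|\nabla\varphi(p)+a+b\|\le2\|e\|. \tag{9}$$

## IV. Performance Analysis

### A. Convergence Property

We keep the assumptions of Section III.

*Definition 1:* A triple $(x^*,z^*,\lambda^*)$ is *stationary* if
$$-\nabla r(x^*)-P^T\lambda^*\in N_X(x^*),\qquad Px^*=z^*,\qquad\lambda^*\in N_Z(z^*). \tag{10}$$
For $X=\mathbb R^n$, this is [1, Definition 1].

Given two states $s$ and $s'$, we mark the quantities attached to $s'$ by primes and write $\Delta y=y'-y$, and so on. The definition of a normal cone gives
$$\langle a,\Delta z\rangle\le0\le\langle a',\Delta z\rangle,\qquad\langle b,\Delta y\rangle\le0\le\langle b',\Delta y\rangle. \tag{11}$$
In particular, $\sigma:=\langle\Delta a,\Delta z\rangle+\langle\Delta b,\Delta y\rangle\ge0$. The next lemma is the firm nonexpansiveness estimate of [13], with an error term for the curvature of $\varphi$.

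*Lemma 2:* Any two states satisfy $\|\Delta y\|\le2\|\Delta s\|$ and
$$\|\Delta s-\Delta e\|^2+\|\Delta e\|^2+2\sigma\le\|\Delta s\|^2+2\eta\|\Delta y\|^2. \tag{12}$$

*Proof:* By (6) and (11), $\langle\Delta s,\Delta y\rangle\ge(1-\eta)\|\Delta y\|^2$, which gives the first claim. Moreover,
$$\begin{aligned}\sigma+\langle\Delta g,\Delta y\rangle&=\langle\Delta y+\Delta e-\Delta s,\Delta y-\Delta e\rangle+\langle\Delta s-\Delta y,\Delta y\rangle\\&=\langle\Delta s,\Delta e\rangle-\|\Delta e\|^2.\end{aligned}$$
So the left side of (12) equals $\|\Delta s\|^2-2\langle\Delta g,\Delta y\rangle$, and $\|\Delta g\|\le\eta\|\Delta y\|$. ∎

Our Lyapunov function is
$$V(s)=F(s)+K\|e\|^2,\qquad F(s)=\varphi(y)+\langle a,e\rangle.$$
It differs from $L/\mu$ by a multiple of the squared residual; compare [9], [14].

*Lemma 3:* If $\|e\|\le\delta$, then
$$\varphi(p)+\|e\|^2\le V(s)\le\varphi(p)+2K\|e\|^2, \tag{13}$$
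$$V(s-e)\le V(s)-\tfrac12\|e\|^2. \tag{14}$$

*Proof:* By (9) and (7), $\langle a,e\rangle=\langle a+b,y-p\rangle=\langle e-g,y-p\rangle$. Hence (5) gives
$$|F(s)-\varphi(p)|\le(\theta+\eta\theta^2/2)\|e\|^2\le(K-1)\|e\|^2,$$
which proves (13).

Now take $s'=s-e$. Lemma 2 gives $\|\Delta y\|\le2\|e\|$ and
$$\|e'\|^2+\|\Delta e\|^2+2\sigma\le(1+8\eta)\|e\|^2. \tag{15}$$

The key step is to bound $\langle\Delta a,e\rangle$ by the terms $\sigma$ and $\|\Delta e\|$, which (15) controls. Using (9), then $p\in Z$, and then (11), we have
$$\langle\Delta a,p-z\rangle=\langle a',p-z\rangle\le\langle a',\Delta z\rangle\le\langle\Delta a,\Delta z\rangle.$$
In the same way, $\langle\Delta b,p-y\rangle\le\langle\Delta b,\Delta y\rangle$. Add the two inequalities, and use $p-z=e+(p-y)$ and $\Delta a+\Delta b=\Delta e-\Delta g$. This yields
$$\langle\Delta a,e\rangle\le\sigma+\langle\Delta e-\Delta g,y-p\rangle\le\sigma+\theta\|e\|\|\Delta e\|+2\theta\eta\|e\|^2. \tag{16}$$

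Next, $\Delta F=\varphi(y')-\varphi(y)+\langle a',\Delta e\rangle+\langle\Delta a,e\rangle$. By (5), (7) and (11),
$$\begin{aligned}\varphi(y')-\varphi(y)+\langle a',\Delta e\rangle&\le\langle g'+a',\Delta y\rangle-\langle a',\Delta z\rangle+2\eta\|e\|^2\\&\le\langle e',\Delta y\rangle+2\eta\|e\|^2.\end{aligned}$$
Since $\Delta a=\Delta y+\Delta e+e$ by (6), we also have
$$\langle e',\Delta y\rangle=\langle\Delta a,e\rangle-\|e\|^2+\langle\Delta e,\Delta y-e\rangle,$$
where $\|\Delta y-e\|\le3\|e\|$. Combining these relations with (16) gives
$$\begin{aligned}\Delta F&\le-\|e\|^2+2\sigma+(2\theta+3)\|e\|\|\Delta e\|+(4\theta+2)\eta\|e\|^2\\&\le-\tfrac34\|e\|^2+K\big(\|\Delta e\|^2+2\sigma+\eta\|e\|^2\big).\end{aligned}$$
Adding $K$ times (15), we obtain $\Delta V\le(-\frac34+9K\eta)\|e\|^2\le-\frac12\|e\|^2$. ∎

We now show that Lemma 3 eventually applies along every trajectory.

*Lemma 4:* For any initial point, $\|e^k\|\le\delta$ for all large $k$.

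*Proof:* Let $\bar y$ minimize $\varphi$ over $Y\cap Z$. The multiplier rule gives $\nabla\varphi(\bar y)+\bar a+\bar b=0$ with $\bar a\in N_Z(\bar y)$ and $\bar b\in N_Y(\bar y)$. By (6), the state $\bar s=\bar y-\bar a$ has $y=z=\bar y$ and zero residual. Apply (12) to $\bar s$ and $s^k$. Since $\|y^k-\bar y\|\le\sqrt W+\|e^k\|$, we get
$$\|s^{k+1}-\bar s\|^2\le\|s^k-\bar s\|^2-\tfrac12\|e^k\|^2+4\eta W.$$
The left side is never negative, so some iterate $s$ has $\|e\|^2\le9\eta W\le\delta^2$.

At this iterate, $\langle a+b,\bar y-p\rangle=\langle a,\bar y-z\rangle+\langle b,\bar y-y\rangle\le0$. Thus (5) and (9) give $\varphi(p)-\varphi(\bar y)\le2\sqrt W\|e\|+\eta W/2$. By (13) and (4),
$$V(s)-\varphi(\bar y)\le W(6\sqrt\eta+19K\eta)\le7W\sqrt\eta\le\delta^2/4.$$

The two conditions $\|e\|\le\delta$ and $V(s)\le\varphi(\bar y)+\delta^2/4$ pass from each iterate to the next. Indeed, since $\varphi(p)\ge\varphi(\bar y)$, they imply $\|e\|\le\delta/2$ by (13). Then $\|e'\|\le\delta$ by (15), and $V(s')\le V(s)$ by (14). ∎

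*Theorem 1:* Let $f(x)=\|x\|^2$, let $X$ be $[0,1]^n$ or $\mathbb R^n$, and let $\mu\ge C\rho$, where $C$ is given by (4) and depends only on $H$. For all $\gamma$, $\hat x$ and $(x^0,\lambda^0)$, the sequence $(x^k,z^k,\lambda^k)$ generated by (3) converges R-linearly to a stationary triple $(x^*,z^*,\lambda^*)$.

Moreover, put $\nu=-\nabla r(x^*)-P^T\lambda^*$ and $\tilde\lambda=\lambda^*+P(P^TP)^{-1}\nu$. Then
$$\nabla r(x^*)+P^T\tilde\lambda=0,\qquad Px^*=z^*,\qquad\tilde\lambda\in N_Z(z^*), \tag{17}$$
which is the condition of [1, Definition 1]. If $X=\mathbb R^n$, then $\tilde\lambda=\lambda^*$.

*Proof:* By Lemmas 3 and 4, the sequence $V_k=V(s^k)$ is eventually nonincreasing and bounded below by $\min_{Y\cap Z}\varphi$. It has a limit $V_\infty$, and $e^k\to0$ by (14).

To obtain the rate we use the finiteness of the set of critical values, in the manner of [15]. For large $k$, let $p^k$ and $M_k$ be the point $p$ and the affine hull of $A\cap B$ attached to $s^k$. Only finitely many affine spaces occur. Since $a+b$ is orthogonal to the directions of $M_k$, (9) shows that the gradient of $\varphi|_{M_k}$ at $p^k$ has norm at most $2\|e^k\|$.

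In suitable orthonormal coordinates on such a space $M$, the restriction of $\varphi$ is
$$q(\xi)=q(0)+\sum\nolimits_i\big(\tfrac12h_i\xi_i^2+l_i\xi_i\big).$$
If $h_i=0\ne l_i$ for some $i$, then $\|\nabla q\|\ge|l_i|$ everywhere, so $M=M_k$ for only finitely many $k$. Otherwise, completing squares gives
$$q=v_M+\sum\nolimits_{h_i\ne0}\frac{(\partial_iq)^2}{2h_i}$$
with a constant $v_M$. Together with (13), this provides $c\ge1$ such that $|V_k-v_{M_k}|\le c\|e^k\|^2$ for all large $k$.

The numbers $v_{M_k}$ lie in a finite set and tend to $V_\infty$, so they eventually equal $V_\infty$. From then on, (14) gives
$$0\le V_k-V_\infty\le c\|e^k\|^2\le2c(V_k-V_{k+1}).$$
Hence $V_k-V_\infty$ decays geometrically, and so does $\|e^k\|^2\le2(V_k-V_\infty)$. By (8), $s^k$ converges R-linearly to some $s^*$. The map $s\mapsto y$ is Lipschitz and $P$ is injective, so $(x^k,z^k,\lambda^k)$ converges R-linearly as well.

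By continuity, $s^*$ has zero residual. Thus $Px^*=z^*$, and (6) and (8) give $\lambda^*/\mu\in N_Z(z^*)$ and $-\lambda^*/\mu-\nabla\varphi(Px^*)\in N_Y(Px^*)$. Multiplying the last inclusion by $\mu P^T$ gives $\nu\in N_X(x^*)$, which proves (10).

If $X=\mathbb R^n$, then $\nu=0$. If $X=[0,1]^n$, then on each copy of variable $j$ the vectors $P(P^TP)^{-1}\nu$ and $z^*$ have entries $\nu_j/w_j$ and $x_j^*$. Therefore $P(P^TP)^{-1}\nu\in N_{[0,1]^W}(z^*)\subseteq N_Z(z^*)$, and (17) follows. ∎

*Remark 1:* The proof uses only that $r$ is quadratic with Hessian norm at most $2\rho$. It therefore covers the weighted term $\sum_j\kappa_jx_j^2$ of [1], with $\rho$ replaced by $\rho\max_j\kappa_j$. Since $C$ does not depend on $\hat x$, one value of $\mu$ serves all runs when $\rho$ stays bounded. The constant in (4) is very conservative, and we make no claim about the values of $\mu$ used in the simulations of [1].

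### B. All-Zero Assumption

We return to general $f$ and arbitrary $\mu>0$, with $X=[0,1]^n$. Ties can occur in rounding and in (3b), which separates into scalar problems. The proof of [1, Lemma 5] tacitly treats ties symmetrically, and we make this convention explicit. Under *fair tie-breaking*, the decoder draws $\chi\in\{0,1\}^n$ uniformly and independently of the channel. In coordinate $j$, it chooses the minimizer nearest to $\chi_j$ and rounds $\frac12$ to $\chi_j$.

The reflection in the next proof is the one used in [2], [4] and [1]. We apply it to $L$, which removes the need to examine each update formula.

*Theorem 2:* On a memoryless binary-input output-symmetric channel, the restartable decoder with fair tie-breaking has the same failure probability for every transmitted codeword.

*Proof:* Fix a codeword $c$, and put $S=\operatorname{Diag}((-1)^{c_j})$ and $Rx=c+Sx$. Define $S$ and $R$ on $\mathbb R^W$ in the same way from $Pc$, so that $PR=RP$. On binary vectors, $R$ adds $c$ or $Pc$ modulo 2. Every $P_ic$ has even weight, so $R$ preserves $Z$, as well as $X$ and the code. Consider the substitution
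$$(\gamma,\hat x,x,z,\lambda,\chi)\mapsto(S\gamma,R\hat x,Rx,Rz,S\lambda,R\chi).$$
It multiplies $Px-z$ and $x-\hat x$ by $S$, so it changes $L$ only by the constant $(S\gamma)^Tc$. It therefore commutes with (3), including the choice among minimizers. It also fixes the initial pair $(\zeta,0)$, commutes with rounding and convex combinations, and preserves the stopping tests. Hence the output satisfies
$$\operatorname{Dec}(S\gamma,R\chi)=\operatorname{Dec}(\gamma,\chi)\oplus c.$$
By channel symmetry, if $(\gamma,\chi)$ has the law induced by transmitting $0$, then $(S\gamma,R\chi)$ has the law induced by transmitting $c$. The two failure probabilities are thus equal. ∎

## V. Counterexamples

### A. The Threshold Must Depend on the Code

*Proposition 1:* Let $n\ge6$, $\rho=1$ and $\mu=1/\sin^2(\pi/n)$. There are a code of length $n$ with $\tau=2$ and a vector $\gamma$ for which (3) does not converge in the quadratic case, with $\hat x=x^0=\zeta$ and $\lambda^0=0$. This holds for both choices of $X$.

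*Proof:* Let check $j$ involve $x_j$ and $x_{j+1}$, with indices modulo $n$. Put $q=1/\mu$, $v_j=\cos(2\pi j/n)$ and $\gamma=\varepsilon v$ with $\varepsilon>0$. Let $Q$ replace the two entries of each check by their mean. Then $Q$ is an orthogonal projection, $Z=\operatorname{Im}Q\cap[0,1]^{2n}$, $P^TP=2I$ and $P^TQPv=2(1-q)v$.

First run (3) with $Q$ in place of $\Pi_Z$ and with $X=\mathbb R^n$. Setting $x^{-1}=x^0$, we find by induction that
$$\lambda^k/\mu=QP(x^k-x^{k-1})+(I-Q)P\sum_{l=1}^kx^l,\qquad z^{k+1}=QP(2x^k-x^{k-1}).$$
For $k\ge1$, the condition $\nabla r(x^k)+P^T\lambda^k=0$ then gives $x^k=\zeta+\xi_kv$, where $\xi_0=0$ and
$$\tfrac12q\varepsilon+(1-q)(\xi_k-\xi_{k-1})+q\sum_{l=1}^{k-1}\xi_l=0.$$
Thus $\xi_1=-q\varepsilon/(2-2q)\ne0$. Subtracting consecutive equations gives $\xi_{k+1}=2\xi_k\cos\omega-\xi_{k-1}$, where $\omega\in(0,\pi)$ is defined by $2\cos\omega=2-q/(1-q)$. Therefore
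$$\xi_k=\xi_1\frac{\sin k\omega}{\sin\omega},$$
which does not converge.

Choose $\varepsilon$ so small that $|\xi_k|\le1/6$ for all $k$. Then $x^k$ and $2x^k-x^{k-1}$ lie in $[0,1]^n$, and $z^{k+1}\in Z$. All the omitted constraints hold, so this sequence is also the one generated by (3). ∎

Here $\mu\ge4>3=(4\rho+2)/\tau$, and $\mu\to\infty$ as $n\to\infty$. No threshold depending only on $\rho$ and $\tau$ can therefore guarantee convergence.

### B. The Box Constraint and Ties

The normal cone in (10) cannot be dropped when $X=[0,1]^n$. In the quadratic case, take $\gamma=\mathbf 1$, $\hat x=\zeta$ and any $\mu>2\rho/\tau$. Then $(x,z,\lambda)=(0,0,0)$ is a fixed point of (3), although $\nabla r(x)+P^T\lambda=(1+\rho)\mathbf 1\ne0$.

Theorem 2 likewise needs a condition on ties. Take the quadratic case with $\mu>2\rho/\tau$, checks of degree at least two, and the binary symmetric channel with crossover probability $\frac12$. Then $\gamma=0$ and every $x^k$ equals $\zeta$. A decoder that rounds $\frac12$ down always succeeds on the zero codeword and always fails on the others.

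## VI. Conclusion

For the quadratic negative proximal term, ADMM converges R-linearly from every initial point once $\mu/\rho$ exceeds a constant determined by the parity-check matrix. The proof rests on one descent inequality, obtained from a common point of the two active faces. Cycle codes show that the dependence on the matrix is unavoidable. With fair tie-breaking, codeword independence on symmetric channels follows from a reflection symmetry of the augmented Lagrangian.

## References

[1] Y. Chen, R. Wang, J. Zhu, and Z. Wen, "Decoding LDPC codes by using negative proximal regularization," *IEEE Trans. Commun.*, vol. 71, no. 7, 2023, doi: 10.1109/TCOMM.2023.3274150.

[2] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, pp. 954–972, 2005.

[3] S. Barman, X. Liu, S. C. Draper, and B. Recht, "Decomposition methods for large scale LP decoding," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, pp. 7870–7886, 2013.

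[4] X. Liu and S. C. Draper, "The ADMM penalized decoder for LDPC codes," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, pp. 2966–2984, 2016.

[5] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, vol. 78, no. 1, pp. 29–63, 2019.

[6] J. Bai, Y. Wang, and Q. Shi, "Efficient QP-ADMM decoder for binary LDPC codes and its performance analysis," *IEEE Trans. Signal Process.*, vol. 68, pp. 503–518, 2020.

[7] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM J. Optim.*, vol. 30, no. 3, 2020, arXiv:1812.10229.

[8] X. Xie, L. Yang, and Q. Li, "Local convergence analysis of ADMM for nonconvex composite optimization," arXiv:2603.20751, 2026.

[9] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

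[10] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, no. 4, pp. 263–265, 1952.

[11] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ, USA: Princeton Univ. Press, 1970.

[12] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, vol. 55, pp. 293–318, 1992.

[13] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, no. 6, pp. 964–979, 1979.

[14] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, no. 1, pp. 149–181, 2020.

[15] Z.-Q. Luo and P. Tseng, "Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem," *SIAM J. Optim.*, vol. 2, no. 1, pp. 43–54, 1992.
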